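# How Slowly Can Gradient Descent Balance? A Sharp $T/\log T$ Law Beyond the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyond the edge of stability, residual oscillations pull the factors of a linear chain toward balance. Numerical evidence reported by Hofmann suggests that, for two factors, this happens exponentially fast at every learning rate $1<a<2$. We show that it does not, and we determine the exact worst case. The cumulative loss up to time $T$, and with it the logarithm of the inverse imbalance, always grows faster than $T/\log T$. No larger order is valid: for any unbounded sequence $\omega$, there are uncountably many learning rates at which both quantities are $o(T)$ and fall below $\omega(T)\,T/\log T$ infinitely often. The same law holds at every depth until the weights begin to change sign. It applies to a set of initializations of positive volume, with full density along the balanced diagonal. At the slow learning rates the transverse Lyapunov exponent is zero, and gradient descent converges in time average to a global minimum although every global minimum is linearly unstable.

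## 1 Introduction

Hume doubted that reason could show "that instances, of which we have had no experience, must resemble those, of which we have had experience" [9]. A numerical sweep over learning rates relies on this resemblance. We examine one conclusion drawn from such a sweep.

Consider gradient descent on the linear chain of depth $L\ge2$, with learning rate $a$:
$$
\ell(x)=\tfrac12 r^2,\qquad r=x_1\cdots x_L-1,\qquad a=\frac{2c}{L}.
$$
The sharpness at a global minimum is $\sum_i x_i^{-2}\ge L$. For $c>1$, every minimum therefore lies beyond the edge of stability [3]. We follow the cumulative squared residual and the imbalance,
$$
S_T=\sum_{t<T}r_t^2,\qquad \Delta=\max_{i,j}|x_i^2-x_j^2| .
$$

Hofmann [8] studies this iteration through its scalar restriction to the diagonal. For $L=2$, he measures the speed of balancing by the transverse exponent
$$
\chi_\perp=\lim_{T\to\infty}\frac1T\sum_{t<T}\log|1-a^2r_t^2|
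$$
along diagonal orbits. He computes it on the two-cycle and finds numerically that $\chi_\perp<0$ for all $1<a<2$. He leaves the proof open, noting that it would have to involve the physical measure of the scalar map. We ask what speed of balancing can be guaranteed at every post-edge learning rate.

*Part I* answers the scalar version of the question. Almost every balanced orbit satisfies $S_T\log T/T\to\infty$. Conversely, for suitable learning rates, $S_T=o(T)$ and $S_T$ comes within any prescribed unbounded factor of $T/\log T$ infinitely often. Hofbauer and Keller [7] showed that typical orbits of an interval map can concentrate on a repelling fixed point. Our two results give the exact limit on how strongly they can do so.

*Part II* passes to the full parameter space. The usual route, through a negative transverse exponent, is unavailable. The scalar lower bound replaces it: it gives enough contraction to shadow most nearly balanced trajectories by scalar ones for all time. The outcome is the main result, Proposition 5.

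Complete proofs are in the appendices.

# Part I. Scalar Dynamics

## 2 The Residual Lower Bound

### 2.1 The Balanced Chain

On the diagonal $x_1=\dots=x_L=y$, gradient descent is the map $g(y)=y-ay^{L-1}(y^L-1)$. In the quotient coordinate $u=y^L$ it becomes
$$
h(u)=u\,b(u)^L,\qquad b(u)=1-a\,u^{1-2/L}(u-1).
$$
The derivatives are
$$
g'=1-\varphi,\qquad h'=b^{L-1}(1-\varphi),\qquad \varphi(u)=a\,u^{1-2/L}\bigl((2L-1)u-(L-1)\bigr).
$$
Let $u_{\rm out}>1$ be the zero of $b$. For $c>1$, the fixed point $u=1$ has multiplier $1-2c<-1$. On $(0,u_{\rm out})$ the map $h$ has a single critical point $\zeta<1$, a nondegenerate maximum. Write $\zeta_j=h^j(\zeta)$ and $P=\{\zeta_j:j\ge1\}$.

The wells merge at the value $c_*=c_*(L)$ where $\zeta_1=u_{\rm out}$. One has $c_*>1$, $c_*(2)=\sqrt{27}/2-1$, and $c_*(L)\to\infty$ as $L\to\infty$. We work in the following *post-edge range*.

| Depth | Learning rates | Domain $\Omega$ of $u$ | Domain $\mathcal D$ of $y$ |
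|---|---|---|---|
| $L=2$ | $1<c=a<2$ | $(0,1+2/a)$ | $y^2<1+2/a$ |
| $L\ge3$ | $1<c<c_*$ | $(0,u_{\rm out})$ | $0<y<u_{\rm out}^{1/L}$ |

For two factors this is the whole range of the question in [8], including cross-well chaos.

### 2.2 Time Spent Near the Minimum

An orbit that stays near $u=1$ for $q$ steps expands lengths exponentially in $q$. There are few itineraries made of long stays. A set of positive measure can follow them only if it cancels this expansion by passing exponentially close to $\zeta$. We show that, averaged over its excursions up to time $T$, a typical orbit can compensate only for stays of length $o(\log T)$.

Part II needs one more piece of information. A *trap* is an open interval $U$, with $\overline U\subset\Omega\setminus\{1\}$, that almost every orbit enters and that satisfies $h^p(\overline U)\subset U$ for some $p\ge1$. The orbit $y_t=g^t(y)$ is *tempered* if
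$$
\sum_{0\le i\le j}\frac{e^{-\eta S_j(y)}}{|(g^{j-i})'(y_i)|}<\infty\qquad\text{for every }\eta>0. \tag{1}
$$

**Proposition 1 (Residual lower bound).** *For every $L\ge2$, every $c$ in the post-edge range, and almost every $y\in\mathcal D$,*
$$
\frac{\log T}{T}\,S_T\longrightarrow\infty .
$$
*Moreover, either there is a trap or almost every orbit is tempered.*

See Appendix A for the proof.

### 2.3 History and Related Work

The quotient map and its negative Schwarzian derivative are taken from [8]. Comparing the number of itineraries with their expansion is the idea behind Ruelle's entropy inequality. Our recurrence estimate uses the nice intervals of Martens [16] and the principal nest of Lyubich [15].

Lower bounds on derivatives in the absence of attracting cycles are due to Nowicki and Sands [18] and to Levin, Przytycki and Shen [13]. We prove the crude version we need, using a distortion sum of the kind used by Tsujii [20]. The paper [13] also shows, for unicritical polynomials, that typical orbits approach the critical point subexponentially. The order $T/\log T$ requires a finer estimate, which weighs the depth of each approach against its frequency.

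## 3 Slow Learning Rates

### 3.1 Nested Windows

To match the lower bound, we let the critical orbit make a fixed number of excursions, rest near the minimum, and return to $\zeta$ after $n$ steps in total. This creates a periodic window in which the loss per step is $O(1/n)$. Most orbits find the window within $e^{Cn}$ steps. At time $T\approx e^{2Cn}$, their cumulative loss is $O(T/\log T)$.

We then raise the learning rate slightly, so that the window leaks, and repeat the construction with a longer rest. The implied constant grows from stage to stage, but any unbounded sequence absorbs it.

**Proposition 2 (Slow learning rates).** *Let $L\ge2$, $1<c'<c_*$, and let $\omega(T)>0$ be an unbounded sequence. There are uncountably many $c\in(c',c_*)$ such that, for almost every $y\in\mathcal D$,*
$$
\lim_{T\to\infty}\frac{S_T}{T}=0,\qquad \liminf_{T\to\infty}\frac{S_T\log T}{\omega(T)\,T}=0. \tag{2}
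$$
*For $L=2$, they can be chosen so that $1-1/a\notin\overline P$.*

We call these learning rates *slow*. The last clause keeps the critical orbit away from the point where one gradient step erases the imbalance. The construction is carried out in Appendix B.

### 3.2 History and Related Work

Leaking windows were introduced by Johnson [11]. Hofbauer and Keller [7] constructed quadratic maps whose asymptotic measure is the point mass on an unstable fixed point; see also Rojas and Yampolsky [19]. The first limit in (2) is their phenomenon, and the idea of comparing typical orbits with the critical orbit, used in Appendix B.4, is theirs. Dobbs and Korepanov [6] study the time scale on which a nearby window changes the statistics of a Misiurewicz map. What is new here is the rate in (2), together with its optimality.

# Part II. Learning Dynamics

## 4 The Full Chain

### 4.1 Residual and Imbalance

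The domain $\mathcal D$ is exhausted by compact intervals $I$ with $g(I)\subset\operatorname{int}I$. Fix one, and put $\phi(s)=(s^L-1)^2$.

For two factors, the imbalance multiplier $1-a^2r^2$ can exceed one in modulus. A change of transverse coordinate removes this defect.

**Proposition 3 (Transverse normal form).** *Near the diagonal segment over $I$ there are smooth coordinates $(s,v)\in\mathbb R\times\mathbb R^{L-1}$, equal to $(y,0)$ on the diagonal, in which gradient descent reads*
$$
s^+=H(s,v),\qquad v^+=B(s,v)\,v,\qquad H(s,0)=g(s).
$$
*For some $\gamma,C>0$,*
$$
\|B(s,v)\|\le e^{-\gamma\phi(s)},\qquad r^2=(1+O(|v|))\,\phi(s),\qquad \Delta\le C|v|.
$$

### 4.2 Shadowing Without an Exponent

Along a typical scalar orbit, Propositions 1 and 3 give transverse contraction faster than $e^{-T/\log T}$. Temperedness says that this contraction outweighs the derivative lost near the critical points.

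**Proposition 4 (Shadowing).** *Let $G\subset\operatorname{int}I$ be a compact set on which the sum (1), with $\eta=\gamma/3$, is at most $M$. Put $\theta_t(y)=e^{-\gamma S_t(y)/3}$. If $\rho=|v_0|$ is small enough, then the set of $s_0\in I$ for which some $y\in G$ satisfies*
$$
|s_t-y_t|\le\sqrt\rho\,\theta_t(y)^2,\qquad |v_t|\le2\rho\,\theta_t(y)^3\qquad\text{for all }t\ge0 \tag{3}
$$
*has measure at least $(1-C\sqrt\rho)\,|G|$, with $C$ independent of $v_0$.*

### 4.3 The Balancing Law

Take any compact diagonal segment over $\mathcal D$, and its $\delta$-neighborhood in $\mathbb R^L$. We say that a property of the initialization holds *near balance* if the fraction of this neighborhood on which it holds always tends to one as $\delta\to0$. In particular, it then holds on a set of positive volume.

**Proposition 5 (Sharp balancing law).** *Let $L\ge2$.*

*Lower bound. For every $c$ in the post-edge range, near balance,*
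$$
\frac{\log T}{T}\,S_T\to\infty,\qquad \frac{\log T}{T}\,\log\frac1{\Delta_T}\to\infty .
$$

*Optimality. At the slow learning rates of Proposition 2, near balance, (2) holds and $\log(1/\Delta_T)\asymp S_T$ as $T\to\infty$. Hence*
$$
\Delta_T=e^{-o(T)},\qquad\text{and}\qquad \Delta_T\ge\exp\Bigl(-\omega(T)\frac{T}{\log T}\Bigr)\ \text{ for infinitely many }T .
$$

**Corollary (Zero exponent and unstable fitting).** *For $L=2$, there are uncountably many $a\in(1,2)$ with $\chi_\perp=0$ for almost every $y\in\mathcal D$. At any depth and any slow learning rate, near balance,*
$$
\frac1T\sum_{t<T}\|x(t)-x^*\|^2\to0
$$
*for a balanced global minimum $x^*$, where $x(t)$ is the $t$-th iterate. The time-averaged sharpness tends to $c\cdot2/a$.*

Since $c_*(L)\to\infty$, a deep chain can thus fit its target on average while its average sharpness exceeds $2/a$ by an arbitrarily large factor. Propositions 3–5 and the corollary are proved in Appendix C.

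### 4.4 History and Related Work

For two factors, Liang and Montúfar [14] found the ellipse bounding the convergence region, and showed that for $a>1$ only a null set converges to a minimum. The corollary shows that this fails for convergence in time average.

Moon [17] proved the qualitative statement that, for $1<a<2$, almost every point of the ellipse approaches the diagonal. Balasubramanian [2] proved transverse attraction for invariant measures on the diagonal. Such a sign condition cannot decide the typical speed, because the point mass at the minimum has exponent zero. Our two-factor coordinate is built on the ellipse identity used in [2, 17]. Imbalance contraction in deeper scalar chains is studied by Kreisler et al. [12].

Basins of positive measure around an invariant submanifold are classically obtained from negative transverse exponents [1]. Ji and Shen [10] treat skew products over a uniform contraction. In our examples the transverse exponent is zero and the physical measure sits on an unstable point, so neither setting applies.

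## 5 Conclusion

Finite steps balance the factors throughout the post-edge range. The guaranteed speed is $\exp(-T/\log T)$, with a factor in the exponent that tends to infinity but can do so arbitrarily slowly.

Three limitations remain. We do not claim that the slow learning rates have positive measure, so there is no conflict with the simulations in [8]. Our examples approach the lower bound along a sequence of times, and we prove only $o(T)$ at all times. Finally, off the diagonal we treat a set of initializations of full density near balance, and leave open whether it has full measure.

# Part III. Appendix

Throughout, $|\cdot|$ applied to a set is Lebesgue measure, $u_t=y_t^L$, and $C$ is a constant that may change from line to line. We discard the countably many orbits that hit a critical point, and use that preimages of null sets are null.

## A Derivations for Section 2: The Residual Lower Bound

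### A.1 Preliminaries

*The threshold.* As $c$ grows, $\zeta_1$ increases to infinity and $u_{\rm out}$ decreases, so $c_*$ is well defined. On $[0,1]$ we have $h(u)\le ue^{2c(1-u)}$. At $c=1$ this gives $\zeta_1\le e/2$ and $b(\zeta_1)>0$, so $c_*>1$. In general $b(\zeta_1)\ge1-(2c/L)e^{4c}$, so $c_*(L)\to\infty$.

*Invariant intervals.* For $L\ge3$, take $I=\{y>0:\alpha\le y^L\le\beta\}$, with $\zeta_1<\beta<u_{\rm out}$ and $0<\alpha<\min(\zeta,h(\beta))$. For $L=2$, take $I=\{y^2\le\beta\}$, with $\zeta_1<\beta<1+2/a$. This is possible because $\zeta_1=4(1+a)^3/(27a)<1+2/a$ for $a<2$.

In both cases $h(\partial\Omega)\subset\partial\Omega$, and $\zeta$ is the only critical point of $h$ whose image lies in $\Omega$. For $L=2$, the other critical point maps to the fixed point $0$.

*The Schwarzian.* We check that $(\log|h'|)''<0$ away from critical points. This implies that the Schwarzian $(\log|h'|)''-\frac12((\log|h'|)')^2$ is negative. For $L=2$, $h'$ is a product of two nonconstant affine functions. For $L\ge3$, $b$ is positive and strictly concave, while $\varphi$ is convex and is log-concave where positive. So $\log(1-\varphi)$ is concave to the left of $\zeta$. To the right, $\varphi''(\varphi-1)\le\varphi''\varphi\le\varphi'^2$ shows that $\log(\varphi-1)$ is concave.

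We use the following standard consequences of a negative Schwarzian [4, 5].

**(F1) Minimum and Koebe principles.** Let $h^t$ map an interval diffeomorphically onto $V$. On every compact subinterval, $|(h^t)'|$ attains its minimum at an endpoint. If both components of $V\setminus V'$ have length at least $\xi|V'|$, then on the preimage of the interval $V'$ the ratio of any two values of $|(h^t)'|$, called the distortion, is at most $(1+1/\xi)^2$.

**(F2) Attractors.** A non-repelling cycle in $\Omega$ attracts almost every orbit. If all cycles in $\Omega$ are repelling, then preimages of critical points are dense and almost every orbit accumulates on $\zeta$.

A *lap* of a map is a component of the complement of its critical points. An open interval $V$ with $\overline V\subset\Omega$ is *nice* if the orbits of its endpoints never enter it. The components of the sets $h^{-t}(V)$ are then nice. Any two are disjoint or nested, with the one of larger $t$ inside.

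For any open interval $V$ with $\overline V\subset\Omega$, a component $Z$ of $h^{-t}(V)$ maps diffeomorphically onto $V$ unless $\zeta\in h^i(Z)$ for some $0\le i<t$. Finally, put
$$
\mathcal R_T(w,U)=\sum_{t<T,\ u_t\in U}\log\frac1{|u_t-w|}.
$$

### A.2 Points Avoided by the Critical Orbit

**Lemma 1.** *Suppose all cycles are repelling, and let $w\in\Omega\setminus(\overline P\cup\{1\})$. Then $w$ has a neighborhood $U$ such that almost every orbit satisfies $|u_t-w|\ge t^{-2}$ for large $t$, and $\mathcal R_T(w,U)=O(S_T)$.*

*Proof.* It suffices to treat each of the one or two laps $V$ of $h^K$ whose closure contains $w$. By (F2), for large $K$ the concentric interval of length $3|V|$ is compactly contained in $\Omega\setminus(\overline P\cup\{1\})$. The orbit of an endpoint of $V$ consists of critical points of $h^K$ and points of $P\cup\{0\}$, so $V$ is nice.

By (F1), each component of $h^{-t}(V)$ maps onto $V$ with distortion at most $4$. Hence $|h^{-t}(E)|\le C|E|$ for $E\subset V$. Borel–Cantelli gives the first claim.

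All iterates of the first return map to $V$ have full branches with distortion at most $4$. If a set of positive measure never returns, then almost every orbit visits $V$ only finitely often. Otherwise, the averaged pushforwards of normalized Lebesgue measure have densities in $[1/4,4]$, and a weak limit is an invariant density with the same bounds. By Birkhoff's theorem, $\mathcal R_T(w,V)$ is at most an orbit-dependent constant times the number of visits to $V$. That number is $O(S_T)$, because $1\notin\overline V$. $\square$

### A.3 A Recurrent Critical Point

**Lemma 2.** *Suppose all cycles are repelling, $\zeta\in\overline P$, and there is no trap. For each $\varepsilon>0$ there is a neighborhood $U$ of $\zeta$ such that, for almost every orbit and all large $T$,*
$$
\mathcal R_T(\zeta,U)\le\varepsilon S_T\log T+C\log^3T,\qquad \min_{t<T}|u_t-\zeta|\ge e^{-C\log^2T}.
$$

*Proof.* Let $V_0$ be the component of $\{h>1\}$ containing $\zeta$. Its right endpoint is $1$, and it is nice. Call an open subinterval of $V_0$ *central* if its endpoints have the same image. Central intervals are nested, and $\zeta$ divides each into parts of comparable length.

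*Step 1: the nest.* Given a nice central interval $V_k$, let $\tau_k$ be the first return time of $\zeta$ to it, and put $R=h^{\tau_k}$. Let $W_0=V_k$, and let $W_1$ be the component of $R^{-1}(W_0)$ containing $\zeta$. On $W_1$, the map $R$ is the first return map to $V_k$, and $\zeta$ is its only critical point. As long as $R(\zeta)\in W_j$, define the nice central interval $W_{j+1}=W_1\cap R^{-1}(W_j)$.

Suppose this never stops. Then $W=\bigcap\overline{W_j}$ satisfies $R(W)\subset W$ and $R(\partial W)\subset\partial W$. One endpoint is a repelling fixed point of $R$ with positive multiplier. The point $R(\zeta)$ is interior, because $\zeta$ is recurrent. So $R$ maps the closure of a slightly smaller central interval into its interior. By (F2) that interval is a trap, a contradiction.

Hence $R(\zeta)\in W_{m-1}\setminus W_m$ for some $m\ge1$. Put $V_{k+1}=W_m$. Then $V_{k+1}\subsetneq V_k$ and $\tau_{k+1}>\tau_k$.

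*Step 2: deep visits are rare.* Let $\sigma_k$ be the infimum of $S_t$ over orbit segments with $t\ge1$ and $u_0,u_t\in V_k$. It is nondecreasing in $k$, and $\sigma_1>0$ since $1\notin\overline{V_1}$.

A point of $V_{k+2}$ lies in $V_k$ at time $\tau_k$, and cannot return to $V_{k+2}$ before time $\tau_{k+1}>\tau_k$. Thus $\sigma_{k+2}\ge2\sigma_k$. For $k\ge1$ it follows that
$$
\#\{t<T:u_t\in V_k\}\le1+C\,2^{-k/2}S_T. \tag{4}
$$
Also $\tau_k\ge\sigma_k/C$. The least index $k_T$ with $\tau_{k_T}>T$ is therefore $O(\log T)$.

*Step 3: first entries extend.* Let $U$ be central, with $V_{k+1}\subset U\subset V_k$, and let $t$ be the first time that $u_t\in U$. We claim that the component of $h^{-t}(V_k)$ containing $u_0$ maps diffeomorphically onto $V_k$.

If not, then for some $1\le l\le t$ the component of $h^{-l}(V_k)$ containing $z=u_{t-l}$ also contains $\zeta$. The first $m$ returns of $\zeta$ to $V_k$ occur at times $\tau_k,\dots,m\tau_k$, with components $W_1,\dots,W_m$. Later components lie in $W_m\subset U$.

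Since $z\notin U$, we get $l=i\tau_k$ and $z\in W_j\setminus W_{j+1}$, with $1\le i\le j<m$. Then $u_t=R^i(z)\in W_{j-i}\setminus W_{j-i+1}$, so $u_t\notin W_j$. But $z\in W_j\setminus U$ forces $U\subset W_j$, a contradiction.

For $k=k_T$ and $t<T$, the claim holds for every central $U\subset V_k$, because $\zeta$ has not yet returned to $V_k$.

*Step 4: the depth at each level.* Let $\mu_T(U)$ be the measure of the set of points that visit $U$ before time $T$. For each $t<T$, the components of $h^{-t}(V_k)$ have total length at most $\mu_T(V_k)$.

In a diffeomorphic component, the preimage of $U$ has relative length at most $C|U|/|V_k|$. This follows from (F1) when $|U|/|V_k|$ is small, and is trivial otherwise. For $U$ as in Step 3, summing over $t$ and then inducting on $k$ gives
$$
\mu_T(U)\le CT\,\frac{|U|}{|V_k|}\,\mu_T(V_k),\qquad\text{hence}\qquad\mu_T(U)\le(CT)^{k+1}|U|. \tag{5}
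$$

Define the *level* of a point of $V_0$ as the largest $k\le k_T$ for which it lies in $V_k$. Put $\delta_k=T^{-5(k+1)}$. Let $U_k$ be the smallest central interval containing $V_k\cap(\zeta-\delta_k,\zeta+\delta_k)$, so that $|U_k|\le C\delta_k$.

If $U_k$ contains a point of level $k$, then either $k=k_T$ or $U_k\supset V_{k+1}$. In that case (5) gives $\mu_T(U_k)\le T^{-3(k+1)}$ for large $T$, which is summable over $k$ and $T$. By Borel–Cantelli, for almost every orbit and all large $T$, every $u_t$ with $t<T$ and level $k$ satisfies $|u_t-\zeta|\ge\delta_k$. This proves the second claim. With (4), it also gives
$$
\mathcal R_T(\zeta,V_{k_0})\le\sum_{k=k_0}^{k_T}\bigl(1+C2^{-k/2}S_T\bigr)\,5(k+1)\log T .
$$
Taking $k_0$ large proves the first claim. $\square$

### A.4 A Lower Bound on Derivatives

**Lemma 3.** *Suppose all cycles are repelling. Let $y\in I$, and let $d_i$ be the distance from $y_i$ to the critical points of $g$. If $D\ge1$ and $d_i\ge e^{-D}$ for $0\le i\le n$, then $|(g^n)'(y)|\ge\exp(-CD^2n^{2/3})$.*

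*Proof.* Let $n\ge1$, and put
$$
\alpha_i=\frac{|(g^i)'(y)|}{d_i},\qquad \Sigma_i=\sum_{j=i}^n\alpha_j,\qquad \pi_i=\frac{\alpha_i}{\Sigma_i}.
$$
Let $J_i$ be the closed interval around $y_i$ of radius $\beta\pi_id_i$, where $\beta>0$ is a small constant.

For $i\le j\le n$, the map $g^{j-i}$ has distortion at most $2$ on $J_i$. Indeed, if this holds at all times $l<j$, then $|g^{l-i}(J_i)|/d_l\le4\beta\alpha_l/\Sigma_i$. These ratios sum to at most $4\beta$. Since $|g''/g'|\le C/d_l$ on $g^{l-i}(J_i)$, the distortion at time $j$ is at most $e^{C\beta}\le2$.

Fix $0<\varepsilon\le1/2$, and call $i$ *heavy* if $\pi_i\ge\varepsilon$. Cover the points of $I$ at distance at least $e^{-D}$ from the critical points by $CD/\varepsilon$ cells. Choose each cell to have length at most $\beta\varepsilon/2$ times its distance to the critical points.

Suppose one cell contains $y_i$ for more than $1+16/\varepsilon$ heavy indices, and let $i$ be the first. Since $\Sigma_i\le\alpha_i/\varepsilon$, a later one satisfies $\alpha_j\le\alpha_i/16$. As $d_j\le2d_i$, we get $|(g^{j-i})'|\le1/4$ on $J_i$. Moreover $y_j$ lies in the middle half of $J_i$. So $g^{j-i}$ contracts $J_i$ into itself, which gives an attracting cycle. Hence there are at most $CD/\varepsilon^2$ heavy indices.

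If $i<n$ is not heavy, then $\Sigma_i/\Sigma_{i+1}=1/(1-\pi_i)\le e^{2\varepsilon}$. For every $i<n$, we have $\Sigma_i/\Sigma_{i+1}\le1+\alpha_i/\alpha_{i+1}\le Ce^{2D}$. Therefore
$$
\log(\alpha_0/\alpha_n)\le\log(\Sigma_0/\Sigma_n)\le2\varepsilon n+CD^2/\varepsilon^2 .
$$
Take $\varepsilon=n^{-1/3}/2$, and use $|(g^n)'(y)|=\alpha_nd_n/(\alpha_0d_0)$. $\square$

### A.5 Proof of Proposition 1

If there is a trap, then $S_T\asymp T$ almost everywhere. This covers cycles with multiplier of modulus less than one.

If there is a neutral cycle, almost every orbit converges to it. Then $S_T\asymp T$ and $\log|(g^j)'(y)|=o(j)$, which gives (1). So assume that all cycles are repelling and that there is no trap.

Put $\lambda=\frac12\log(2c-1)>0$. For any small neighborhood $U$ of $\zeta$, we have on $I$
$$
\log|g'(y)|\ge\lambda-C_U(u-1)^2-\mathbf 1_U(u)\log\frac1{|u-\zeta|}. \tag{6}
$$

If $u_t$ is close to $1$, then $y_t$ and $y_{t+1}$ lie in the same lap of $g$. An orbit with $S_T\le\varepsilon_0T$ therefore changes lap at most $C\varepsilon_0T$ times before time $T$. For small $\varepsilon_0$, such orbits meet at most $Ce^{\lambda T/4}$ laps of $g^T$. In each of these, the set where $|(g^T)'|\ge e^{\lambda T/2}$ has measure at most $|I|e^{-\lambda T/2}$.

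By Borel–Cantelli and (6), for almost every $y$ and every large $T$,
$$
S_T>\varepsilon_0T\qquad\text{or}\qquad \tfrac12\lambda T\le C_US_T+\mathcal R_T(\zeta,U).
$$
If $\zeta\notin\overline P$, Lemma 1 gives $S_T\asymp T$. If $\zeta\in\overline P$, Lemma 2 gives $\liminf S_T\log T/T\ge\lambda/(2\varepsilon)$ for every $\varepsilon>0$.

In both cases, Lemma 3 applies up to any large time $j$ with $D=O(\log^2j)$. It gives $|(g^{j-i})'(y_i)|\ge\exp(-Cj^{2/3}\log^4j)$ for all $i\le j$. Since $S_j\ge j/\log j$ eventually, (1) follows. $\square$

## B Derivations for Section 3: Slow Learning Rates

As $c\uparrow c_*$, we have $\zeta_2\to0$. Increase $c'$ so that $\zeta_2<\zeta$ on $[c',c_*)$. The *core* $X=[\zeta_2,\zeta_1]$ is then invariant. Almost every orbit enters it, because $h(u)>u$ for $u<1$ and $h(u)<u$ for $u>1$ in $\Omega$. It suffices to prove (2) on $X$.

### B.1 Words

The itinerary of a point records $\mathtt0$, $*$ or $\mathtt1$ at time $t$, according as $u_t<\zeta$, $u_t=\zeta$ or $u_t>\zeta$. The kneading sequence $\kappa(c)$ is the itinerary of $\zeta_1$.

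Two words are compared at their first difference by $\mathtt0\prec*\prec\mathtt1$. The order is reversed if their common prefix is *odd*, meaning that it contains an odd number of ones. For finite words, $\prec$ includes the assertion that such a difference exists. We use one more standard fact [4, 5].

**(F3) Kneading theory.** If $h$ has a non-repelling cycle in $\Omega$, then $\kappa(c)$ is periodic. If a sequence of zeros and ones is not exceeded by any of its shifts, and lies strictly between the kneading sequences at two parameters, then it is the kneading sequence at some intermediate parameter.

Call a word $A$ of zeros and ones *dominant* if it is odd, begins with $\mathtt{100}$, and every proper suffix $A^-$, including the empty one, satisfies
$$
A^-\mathtt{01}\prec A,\qquad A^-\mathtt{11}\prec A,\qquad A^-{*}\prec A .
$$
The word $\mathtt{10}^p$ is dominant for $p\ge2$. If $A$ is dominant, so is
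$$
A'=A\mathtt0\,(A\mathtt1)^m\,\mathtt1^q,\qquad m\ge1,\quad q\ge2\text{ even}. \tag{7}
$$
To see this, consider where a proper suffix of $A'$ starts.

- If it starts strictly inside a block $A\mathtt0$ or $A\mathtt1$, it begins with $A^-\mathtt{01}$ or $A^-\mathtt{11}$.
- If it starts at a block $A\mathtt1$, we use $A\mathtt1\prec A\mathtt0$.
- If it is $\mathtt1^j$ with $0\le j\le q$, the three extended words begin with one of $\mathtt0$, $*$, $\mathtt{11}$, $\mathtt1*$, $\mathtt{101}$. Each of these is $\prec\mathtt{100}$.

For dominant $A$, put $K(A)=A\mathtt0(A\mathtt1)^\infty$. The first two comparisons show that $K(A)$ exceeds all its proper shifts. It is not periodic. Also $K(A)\prec K(A')$: after the odd prefix $A\mathtt0(A\mathtt1)^m$, the two sequences continue with $\mathtt{10}$ and $\mathtt{11}$ respectively.

Choose $p\ge3$ so that $A_0=\mathtt{10}^p$ satisfies $\kappa(c')\prec K(A_0)$. Then choose $c''\in(c',c_*)$ so that $\kappa(c'')$ begins with $\mathtt{10}^{p+2}$, and hence exceeds $K(A_0)$. The constants $C$, $C_1$ and $\Lambda$ below are uniform on $[c',c'']$.

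Let $N_T$ count the zeros among the first $T$ letters of an itinerary, and let $N(A)$ count those of a word. On $X$,
$$
N_T/C\le S_T\le C(N_T+1). \tag{8}
$$
The first inequality holds because $\zeta<1$. For the second, let $\psi:[\zeta,\zeta_1]\to[\zeta,\zeta_1]$ be the decreasing inverse branch of $h$.

This branch has no two-cycle. If $z<1$ belonged to one, then $(h^2)'$ would exceed $1$ somewhere in $(\zeta,z)$, because $\zeta_2<\zeta$. It would also equal $1$ somewhere in $(z,1)$, and exceed $1$ at the point $1$. This contradicts (F1).

So the iterates of $\psi$ converge to $1$ geometrically, and uniformly in $c$ by compactness. Each run of ones thus contributes a bounded amount to $S_T$, which proves (8).

### B.2 Capture by a Window

**Lemma 4.** *Let $A$ be dominant of length $n-1$, and let $\kappa(c)=K(A)$ with $c\in[c',c'']$. Outside a subset of $X$ of measure at most $e^{-n}$,*
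$$
N_T\le e^{C_1n}+N(A\mathtt0)\,(T/n+1)\qquad\text{for all }T .
$$

*Proof.* By (F3), all cycles are repelling. The points $\zeta_{n+1}$ and $\zeta_{2n+1}$ have the same itinerary, so they coincide by (F2).

Let $J=[\zeta_n,\zeta_{2n}]$, which contains $\zeta$, and let $J_i=h^i(J)$. All itineraries in $J_1=[\zeta_{n+1},\zeta_1]$ begin with $A$. So $h^{n-1}$ maps $J_1$ diffeomorphically onto $J_n=J$. By dominance, no itinerary in $J_2,\dots,J_n$ begins with $A$. These intervals therefore miss $J_1$, and by iteration all the $J_i$ are pairwise disjoint.

Their union $\mathcal J$ is invariant and contains both endpoints of $X$. Its complement in $X$ consists of $n-1$ open *gaps*. An orbit in $\mathcal J$ has at most $N(A\mathtt0)$ zeros in any $n$ consecutive steps. It remains to bound the time needed to enter $\mathcal J$.

Split $J_i$ into two *halves* at the point that $h^{n-i}$ sends to $\zeta$. Let $\Lambda\ge2$ bound $|h'|$ and $|h''|$ on $X$. A half $J'$ of $J$ is mapped onto $J$ by $h^n$, and $h'(\zeta)=0$. So $|J'|\le|J|\le\Lambda^n|J'|^2$. Every half of every $J_i$ therefore has length at least $\Lambda^{-2n}$.

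For a gap $Q$, let $Q^+$ be the interior of its union with the two adjacent halves. The map $h$ is a diffeomorphism on $Q^+$, and $h(\partial Q)\subset\partial\mathcal J$. Moreover, $h$ maps each half onto a half or onto $J_1$. Consequently, every gap $Q'\subset h(Q)$ satisfies $Q'^+\subset h(Q^+)$.

Let $X_t=\{u\in X:u_t\notin\mathcal J\}$. By induction, $h^t$ maps each component of $X_t$ onto a gap $Q$, and extends to a diffeomorphism onto $Q^+$. By (F1), its distortion on the component is at most $e^{Cn}$.

The image of a gap either is a gap or contains the interior of some $J_i$. The second case occurs within $n$ steps. Otherwise a gap would repeat and would contain no preimage of $\zeta$, contrary to (F2). So each gap has a subset of measure at least $\Lambda^{-3n}$ that lies in $\mathcal J$ after $n$ steps. This gives
$$
|X_{t+n}|\le(1-e^{-Cn})\,|X_t| .
$$
Hence $|X_t|\le e^{-n}$ for some $t\le e^{C_1n}$. $\square$

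### B.3 Choice of the Learning Rate

We construct dominant words $A_k$, of length $n_k-1$, and nested intervals $[c_k,c_k']\subset(c',c'')$. They satisfy $\kappa(c_k)=K(A_k)$. On $(c_k,c_k']$, the kneading sequence exceeds $K(A_k)$ and begins with $A_k\mathtt0$.

Such an interval exists between any two parameters whose kneading sequences lie respectively below and above $K(A_k)$. Indeed, the set where $\kappa=K(A_k)$ is nonempty by (F3). It is also closed. At a limit point, $\zeta$ cannot be periodic, since nearby maps would then have attracting cycles. So each letter of $\kappa$ is locally constant there. Take $c_k$ to be the largest point of the set and $c_k'$ slightly larger, and apply (F3) again. This starts the construction with $A_0$.

Given stage $k$, choose $m$ so large that $\kappa(c_k')$ and $K(A_k)$ differ within the prefix $A_k\mathtt0(A_k\mathtt1)^m$. For large $T$, define $A_{k+1}$ by (7), choosing $q$ so that
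$$
\frac{\log T}{2C_1}-2\le n_{k+1}\le\frac{\log T}{2C_1}.
$$
Then $\kappa(c_k)\prec K(A_{k+1})\prec\kappa(c_k')$, so $c_{k+1}$ exists in $(c_k,c_k')$.

The number $N(A_{k+1}\mathtt0)$ does not depend on $T$. At the parameter $c_{k+1}$, Lemma 4 and (8) therefore give $S_T\le C'T/\log T$ on the core, outside a set of measure $e^{-n_{k+1}}$. Here $C'\ge1$ is independent of $T$. Since $\omega$ is unbounded, we can choose $T=T_{k+1}$ arbitrarily large with
$$
\min\{\omega(T),\log T\}\ge2(k+1)C',\qquad e^{-n_{k+1}}\le2^{-k},\qquad \frac{N(A_{k+1}\mathtt0)}{n_{k+1}}\le\frac1{k+1}.
$$
Take $c_{k+1}'$ very close to $c_{k+1}$. Throughout $[c_{k+1},c_{k+1}']$, we then have $S_T\le2C'T/\log T$ on the same set of points, and the endpoints of the core move by at most $2^{-k}$.

Let $c$ lie in all these intervals. Outside a subset of its core of measure $O(2^{-k})$,
$$
S_{T_k}\le\frac{T_k}{k}\,\min\Bigl\{1,\frac{\omega(T_k)}{\log T_k}\Bigr\}. \tag{9}
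$$
Borel–Cantelli gives the second assertion in (2).

At every stage there are choices with different $q$, and these give disjoint parameter intervals. So there are uncountably many such $c$.

### B.4 Control at All Times

Fix such a $c$. A prefix of $\kappa(c)$ with length in $[n_k,n_{k+1})$ has at most a fraction $2/k$ of zeros, by (7). In particular $\kappa(c)$ is not periodic, so all cycles are repelling and laps shrink uniformly.

Fix $\varepsilon>0$, and make three choices in order.

1. Choose $K\ge1/\varepsilon$ so that every prefix of $\kappa(c)$ of length at least $K$ has at most a fraction $\varepsilon$ of zeros.
2. Choose $\delta>0$ so that, for $j\le K$, points within $2\delta$ of $\zeta_j$ share its first $K$ letters.
3. Using (8) and (9), choose $T_*$ so that the laps of $h^{T_*}$ in $X$ are shorter than $\delta$, and those with $N_{T_*}>\varepsilon T_*$ have total length at most $\varepsilon\delta$. Call these laps *bad*.

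Let $Y_t$ be the image under $h^t$ of the lap of $h^t|_X$ containing $u_0$. Let $E_t$ be the event that $u_t$ belongs to a bad lap lying in $Y_t$ at distance at least $\delta$ from its endpoints. This event is determined by the first $t+T_*$ letters.

Take $u_0$ uniform on $X$, and condition on the first $t$ letters. By the minimum principle, the conditional density of $u_t$ at any point is a lower bound for the density on one whole side of that point in $Y_t$. At distance at least $\delta$ from the endpoints, it is therefore at most $1/\delta$. So $E_t$ has conditional probability at most $\varepsilon$. Apply the strong law for bounded martingale differences in each residue class modulo $T_*$. Almost surely, the events $E_t$ have upper frequency at most $\varepsilon$.

We claim that every other large time $t$ lies in a block of times that has at most a fraction $2\varepsilon$ of zeros and ends by $t+K+T_*$. If $u_t$ is farther than $2\delta$ from the endpoints of $Y_t$, take the block $[t,t+T_*)$.

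Otherwise $u_t$ is within $2\delta$ of an endpoint. For large $t$ this endpoint is some $\zeta_j$ with $j\le t$, and the letters at times $t-j+1,\dots,t-1$ are the first $j-1$ letters of $\kappa(c)$. If $j>K$, take the block $[t-j+1,t]$. If $j\le K$, take $[t-j+1,t+K)$, which spells a prefix of $\kappa(c)$. This proves the claim.

A minimal subcover by such blocks covers each time at most twice. Hence $\limsup N_T/T\le5\varepsilon$. By (8), $S_T=o(T)$ almost everywhere.

### B.5 The Point $1-1/a$

Let $L=2$. At $a=\sqrt{27}/2-1$, the orbit of $w=1-1/a$ satisfies
$$
au_t=0.598\ldots,\ 2.392\ldots,\ 0.101\ldots,\ 0.631\ldots,\ 2.442\ldots\qquad(0\le t\le4),
$$
while $a\zeta=0.866\ldots$. If $c'$ was chosen close enough to $c_*$, all points near $w$ therefore have itineraries beginning with $\mathtt{01001}$.

By (7), every run of zeros in $\kappa(c)$ has length $1$, $p$ or $p+1$, where $p\ge3$. So the word $\mathtt{1001}$ never occurs in $\kappa(c)$, and $w\notin\overline P$. This completes the proof of Proposition 2. $\square$

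## C Derivations for Section 4: The Full Chain

### C.1 Proof of Proposition 3

*Depth at least three.* Take $s=(x_1\cdots x_L)^{1/L}$ and $v_i=x_i^2-x_L^2$ for $i<L$. The update is $x_i^+=x_i-ar(1+r)/x_i$. So $B$ is diagonal, with
$$
B_{ii}=1-\frac{a^2r^2(1+r)^2}{x_i^2x_L^2}.
$$
On the diagonal this equals $1-(1-b(u))^2$.

We check that $b<2$ on $\Omega$. The maximum of $b$ occurs at $u=(L-2)/(2L-2)\ge1/4$. If it were at least $2$, then $\zeta_1\ge2^L/4\ge2$. Since $b<1+a$, we would also have $a>1$, so $b(2)<0$. This gives $u_{\rm out}<2\le\zeta_1$, contrary to $c<c_*$.

Thus $0<b<2$. By compactness, near the segment,
$$
e^{-C\phi(s)}\le B_{ii}\le e^{-\gamma\phi(s)}. \tag{10}
$$

*Depth two.* Write $x_1=m+d$, $x_2=m-d$ and $z=ar$. Then $m^+=(1-z)m$ and $d^+=(1+z)d$. The function
$$
E=1-\frac{am^2}{2+a}-\frac{ad^2}{2-a}
$$
is positive near the segment. It satisfies $E^+=(1+az+z^2)E$, since the two sides differ by $z(a+z-am^2+ad^2)=0$.

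Take $s=m/\sqrt{1+d^2}$ and $v=dE^{-1/a}$. Then $r=(1+d^2)(s^2-1)$, $\Delta=4|md|$, and
$$
B=\frac{1+z}{(1+az+z^2)^{1/a}}. \tag{11}
$$
Since $a<2$, concavity gives $|1+z|^a=(1+2z+z^2)^{a/2}\le1+az+\frac a2z^2$. Therefore
$$
|B|^a\le1-\frac{(1-a/2)\,z^2}{1+az+z^2},
$$
and $|B|\le e^{-\gamma\phi(s)}$ follows. $\square$

### C.2 Proof of Proposition 4

Constants may now depend on $M$. Fix $y\in G$. The sequence $\theta_t$ is nonincreasing, with $\theta_t\le C\theta_{t+1}$. The hypothesis gives
$$
\sum_t\theta_t\le M,\qquad\sum_{j\ge t}\frac{\theta_j}{|(g^{j-t})'(y_t)|}\le M,\qquad\sum_{i\le t}\frac{1}{|(g^{t-i})'(y_i)|}\le\frac M{\theta_t}. \tag{12}
$$
In particular $|g'(y_t)|\ge\theta_t/C$.

*Finite shadowing.* Fix $n$, and consider the box of sequences $(e_t)_{t\le n}$ with $|e_t|\le\sqrt\rho\,\theta_t^2$. Put $s_t=y_t+e_t$ and $v_{t+1}=B(s_t,v_t)v_t$.

Since $\sum|e_t|\le M\sqrt\rho$, Proposition 3 gives $|v_t|\le2\rho\theta_t^3$ for small $\rho$. The remainder $\xi_t=H(s_t,v_t)-g(y_t)-g'(y_t)e_t$ therefore satisfies $|\xi_t|\le C\rho\theta_t^3$. Define
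$$
\tilde e_t=-\sum_{j=t}^{n-1}\frac{\xi_j}{(g^{j+1-t})'(y_t)} .
$$
By (12), $|\tilde e_t|\le C\rho\theta_t^2$. So $e\mapsto\tilde e$ maps the box into itself, and has a fixed point by Brouwer's theorem. Since $\tilde e_{t+1}=g'(y_t)\tilde e_t+\xi_t$, the fixed point is a true orbit. It satisfies (3) for $t\le n$, and $s_n=y_n$.

*Derivatives.* Along any such orbit, let a dot denote the derivative in $s_0$ at fixed $v_0$. Then
$$
|\dot v_{t+1}|\le\bigl(e^{-\gamma\phi(s_t)}+C|v_t|\bigr)|\dot v_t|+C|v_t||\dot s_t|,
\qquad\text{so}\qquad
|\dot v_t|\le C\rho\,\theta_t^3\sum_{i<t}|\dot s_i| .
$$
Put $q_t=\dot s_t/(g^t)'(y)$, and suppose $q_i\in[1/2,2]$ for $i\le t$. By (12), $|\dot v_t/\dot s_t|\le C\rho\theta_t^2$. Hence
$$
\dot s_{t+1}/\dot s_t=g'(y_t)+O(\sqrt\rho\,\theta_t^2),\qquad q_{t+1}/q_t=1+O(\sqrt\rho\,\theta_t).
$$
The errors are summable. So the induction continues for small $\rho$, and $q_n=1+O(\sqrt\rho)$ uniformly in $n$.

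*Measure.* For a lap $Z$ of $g^n$, let $\mathcal S_Z$ be the compact set of starting points $s_0$ of such orbits, as $y$ ranges over $G\cap Z$. The distance from $y_t$ to the critical points is at least $\theta_t/C$. So $s_t$ and $y_t$ lie in the same lap of $g$, and the sets $\mathcal S_Z$ are disjoint.

The map $s_0\mapsto(g^n|_Z)^{-1}(s_n)$ is smooth near $\mathcal S_Z$. It sends $\mathcal S_Z$ onto $G\cap Z$, with derivative $q_n$. Thus $\sum_Z|\mathcal S_Z|\ge(1-C\sqrt\rho)|G|$.

The sets of $s_0$ that satisfy (3) up to time $n$, for some $y\in G$, are compact and decrease with $n$. Their intersection obeys the same measure bound. By compactness of $G$, each of its points satisfies (3) for all $t$ with a single $y$. $\square$

### C.3 Proof of Proposition 5 and the Corollary

By Fubini's theorem, it suffices to show that the exceptional set of $s_0\in I$ has measure tending to zero as $v_0\to0$, $v_0\ne0$. Proposition 3 gives
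$$
\log(1/\Delta_T)\ge S_T/C-C. \tag{13}
$$

*Lower bound.* Suppose there is a trap $U$, and enlarge $I$ to contain its preimage in $\mathcal D$. For small $\rho$, the set $\{s^L\in\overline U,\ |v|\le\rho\}$ is invariant under $p$ steps, and orbits in it have $S_T\asymp T$. For almost every $s_0$, the orbit enters this set once $v_0$ is small enough. Dominated convergence and (13) finish this case.

If there is no trap, almost every scalar orbit is tempered. Choose $M$ and a compact set $G$ as in Proposition 4, with $|I\setminus G|$ arbitrarily small, on which Proposition 1 holds. The errors in (3) are summable, so each shadowing trajectory satisfies
$$
S_T=S_T(y)+O(1).
$$
With (13), this proves the lower bound.

*Optimality.* At a slow learning rate there is no trap, since $S_T=o(T)$. The same argument therefore transfers (2). For $L\ge3$, (10) gives $\log(1/\Delta_T)=O(S_T)$.

For $L=2$, the function $B(y,0)$ in (11) is $1+O(\phi(y))$ near the minima. It vanishes only at $u=w=1-1/a$, where its zero is simple. Since $w\notin\overline P$, Lemma 1 gives, almost everywhere,
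$$
\sum_{t<T}\log\frac1{|B(y_t,0)|}=O(S_T),\qquad |B(y_t,0)|\ge t^{-2}/C\ \text{ for large }t. \tag{14}
$$
By Proposition 1, $\theta_t$ decays faster than any power of $t$. We may thus require in addition that $|B(y_t,0)|\ge\theta_t/M$ on $G$ for all $t$. Then (3) gives
$$
B(s_t,v_t)/B(y_t,0)=1+O(\sqrt\rho\,\theta_t).
$$
With (14), this yields $\log(1/|v_T|)=O(S_T)$. The scalar orbit eventually stays in the core, away from the origin, so $\Delta_T\asymp|v_T|$ for large $T$. Together with (13), this proves Proposition 5.

*The corollary.* On the two-factor diagonal,
$$
\prod_{t<T}(1-a^2r_t^2)=\frac{y_T}{y_0}\Bigl(\frac{E_T}{E_0}\Bigr)^{1/a}\prod_{t<T}B(y_t,0).
$$
At a slow learning rate, the first two factors on the right are bounded away from zero and infinity in modulus. So (14) and (2) give $\chi_\perp=0$.

At any depth, a shadowing trajectory eventually remains in one well. Let $x^*$ be the balanced minimum of that well. Then $\|x(t)-x^*\|^2\le C(\phi(s_t)+|v_t|^2)$, and the time average of the right side tends to zero. The sharpness is continuous, bounded along the trajectory, and equal to $L=c\cdot2/a$ at $x^*$. $\square$
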